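# Local Stabilization of Nonlinear Stop-and-Go Traffic with Learned Gains: The Sharp Tolerance to Time-Varying Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a neural operator (NO) must reproduce the backstepping gains that stabilize a congested equilibrium $(\rho^\star,v^\star)$ of the Aw–Rascle–Zhang (ARZ) model. The road has length $L$, the equilibrium speed $V$ is decreasing, and the flow–density relation is strictly concave. Zhang, Zhong and Yu gave a sufficient condition on the kernels and their derivatives by analyzing the linearized model. We prove that the nonlinear closed loop is locally exponentially stable in $L^2$ whenever the root-mean-square errors of the two gains are bounded by a constant smaller than
$$\epsilon^\star=\frac{v^\star}{L\rho^\star|V'(\rho^\star)|}.$$
The errors may vary in time. The result covers entropy solutions of bounded variation with values in a fixed admissible rectangle of congested states. Within this class only the initial $L^2$ norm must be small, so strong shocks and arbitrarily large total variation are allowed. For time-varying errors $\epsilon^\star$ is optimal, and no other bounded nominal gains tolerate more. The guaranteed decay rate is explicit, and it is optimal for such errors in the range below $1/(2\tau)$, where $\tau$ is the relaxation time. For bounded time-invariant errors we give a necessary and sufficient stability test and show that $\epsilon^\star$ is optimal up to a factor of at most $\pi/2$.

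**Keywords:** Freeway traffic control; Neural operators; Backstepping control; Entropy solutions; Stability radius

## 1. Introduction

Stop-and-go waves in dense freeway traffic waste time and fuel. They can be damped by an actuator at the downstream end of a road segment, and backstepping provides a suitable feedback law. Zhang, Zhong and Yu (2024) proposed to generate the gains of this law with a neural operator. Since learned gains are inexact, one needs to know how large their error may be. This paper answers that question for the nonlinear traffic model.

### 1.1. Freeway traffic control

The ARZ model (Aw and Rascle, 2000; Zhang, 2002) is a quasilinear $2\times2$ system of balance laws. Two lines of work on such systems are relevant here.

**PDE backstepping control** was applied to the linearized ARZ model by Yu and Krstic (2019). For quasilinear $2\times2$ systems, Coron et al. (2013) proved local exponential stability with exact kernels and compatible data that are small in $H^2$. Shocks are excluded in that setting.

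**Control of entropy solutions** allows shocks. Coron et al. (2017) stabilized $2\times2$ conservation laws for data that are small in $BV$. Bastin, Coron and Hayat (2026) obtained global results for scalar laws coupled only through the boundary. Cao et al. (2026) stabilized a prescribed shock in the ARZ model. These works do not concern approximate backstepping gains.

### 1.2. Neural operators for control of PDEs

Bhan, Shi and Krstic (2024) introduced NO approximations of backstepping kernels, and Wang, Diagne and Krstic (2023) treated linear $2\times2$ systems. Vazquez and Krstic (2024) showed that uniform approximation of the gains alone is enough. Zhang et al. (2026) allowed event-triggered gain updates, and Krstic (2026) considered hyperbolic equations with Volterra nonlinearities. The accuracy conditions in these papers are sufficient conditions.

Theorem 1 of Zhang, Zhong and Yu (2024) asserts local exponential stability of the ARZ model in $L^2$ when the kernels are approximated well enough in $C^1$. Its proof treats the linearized model and does not estimate the nonlinear terms. Table 1 compares the closest results.

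**Table 1.** Comparison of stability results.

| Reference | Plant analyzed | Gain error | Sharp tolerance |
|---|---|---|---|
| Coron et al. (2013) | Quasilinear, small in $H^2$ | None | – |
| Zhang, Zhong and Yu (2024) | Linearized ARZ | Fixed, $C^1$ | No |
| Vazquez and Krstic (2024) | Linear | Fixed, $L^\infty$ | No |
| Zhang et al. (2026) | Linear | Updated at events, $L^\infty$ | No |
| This paper | Nonlinear congested ARZ, shocks, small in $L^2$ | Time-varying, $L^2$ | Yes |

### 1.3. Contributions

All results concern $BV$ entropy solutions with values in an admissible rectangle of congested states (Definition 1).

- Theorem 1 proves local exponential $L^2$ stability of the nonlinear closed loop if $L(r\epsilon_w+\epsilon_v)<1$. Here $\epsilon_w,\epsilon_v$ bound the root-mean-square gain errors and $r$ is the ratio of the wave speeds. The controller is that of Zhang, Zhong and Yu (2024).
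- Theorem 2 shows that smooth time-periodic errors can destroy this stability if $L(r\epsilon_w+\epsilon_v)>1$, whichever bounded nominal gains are used. The backstepping gains therefore have the largest possible tolerance to time-varying errors.
- Theorem 3 characterizes the bounded time-invariant gains that stabilize the nonlinear model and identifies their best decay rate.

Following Vazquez and Krstic (2024), we keep the exact transformation and treat the gain error as a boundary perturbation. Two further ingredients are needed. The first is the identity (11), which holds for the nonlinear model and replaces the usual bound on the inverse transformation without loss. The second is Lemma 2, which turns smallness in $L^2$ into smallness in $L^\infty$ after a fixed time.

Section 2 presents the controller and the estimates for entropy solutions. Section 3 proves the three theorems, Section 4 evaluates them on a benchmark, and Section 5 concludes. Existence and linearization are proved in the appendices.

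## 2. Boundary Control of the ARZ PDE Model

For $0<x<L$, the density $\rho$ and the speed $v$ obey
$$\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_t(\rho w)+\partial_x(\rho vw)=-\frac{\rho w}{\tau},\qquad w=v-V(\rho).\tag{1}$$
We assume that $V$ is $C^2$ on an open interval $\mathcal R\subset(0,\infty)$, with $V'<0$ and $Q''<0$, where $Q(\rho)=\rho V(\rho)$. The equilibrium is congested:
$$\lambda_1=v^\star=V(\rho^\star)>0,\qquad \lambda_2=-\rho^\star V'(\rho^\star)-v^\star>0.$$
With $q=\rho v$ and $q^\star=\rho^\star v^\star$, the boundary conditions are
$$q(0,t)=q^\star,\qquad \rho^\star v(L,t)=q(L,t)+U(t).\tag{2}$$
A bar denotes deviation from equilibrium, and $\|\cdot\|$ is the $L^2(0,L)$ norm. We write
$$r=\frac{\lambda_2}{\lambda_1},\quad \kappa=e^{-L/(\tau\lambda_1)},\quad \theta=-\frac{v^\star}{V'(\rho^\star)},\quad k_0=\frac1{\tau(\lambda_1+\lambda_2)},\quad t_1=\frac L{\lambda_1},\quad t_2=\frac L{\lambda_2}.$$

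### 2.1. Backstepping controller with approximated gains

The design of Yu and Krstic (2019) uses the variables
$$\tilde w=e^{x/(\tau\lambda_1)}\big(\bar q-(\rho^\star-\theta)\bar v\big)=e^{x/(\tau\lambda_1)}(v\bar\rho+\theta\bar v),\qquad \tilde v=\theta\bar v.$$
With $c(x)=-\tau^{-1}e^{-x/(\tau\lambda_1)}$, the kernel equations are
$$\lambda_2K^w_x-\lambda_1K^w_\xi=c(\xi)K^v,\quad K^v_x+K^v_\xi=0,\quad K^w(x,x)=-\frac{c(x)}{\lambda_1+\lambda_2},\quad K^v(x,0)=-K^w(x,0).$$
Substitution shows that they have the elementary solution
$$K^w=k_0e^{-\xi/(\tau\lambda_1)},\qquad K^v=-k_0.\tag{3}$$
The implemented gains are $\hat K^w=K^w(L,\cdot)+e_w$ and $\hat K^v=K^v(L,\cdot)+e_v$, and the control law is
$$U(t)=-\kappa\tilde w(L,t)+\int_0^L(\hat K^w\tilde w+\hat K^v\tilde v)\,dx.$$
The outlet condition in (2) then becomes exactly
$$\theta\bar v(L,t)=\int_0^L(\hat K^w\tilde w+\hat K^v\tilde v)\,dx.\tag{4}$$

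The errors are measurable functions of $(x,t)$, so the network may be re-evaluated or retrained online. We assume
$$\|e_w(\cdot,t)\|\le\epsilon_w\sqrt L,\qquad \|e_v(\cdot,t)\|\le\epsilon_v\sqrt L\qquad(t\ge0).\tag{5}$$
Gains are called *regular* if they are bounded and Lipschitz in $t$ with values in $L^1(0,L)$. Bounded time-invariant gains are regular.

**Remark 1.** Two formulas of Zhang, Zhong and Yu (2024) have been adjusted. In (2), $U$ is measured as a flow, as their linearized model requires. The first kernel equation contains $c(\xi)$, where they print $c(x)$.

### 2.2. Entropy solutions in the congested regime

Let $S=1/V^{-1}$, so that $1/\rho=S(v-w)$. Then $S'=-1/(\rho^2V')>0$ and $S''=Q''/(\rho V')^3>0$. The characteristic speeds are $v$ and
$$\mu(v,w)=v+\rho V'(\rho)=v-\frac{S(v-w)}{S'(v-w)}.$$
The inlet condition reads $w=g(v):=v-V(q^\star/v)$, with $g(v^\star)=0$ and $g'(v^\star)=-r$.

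**Definition 1.** A compact rectangle $\mathcal B=I\times J$ in the $(v,w)$ plane is *admissible* if $v^\star\in\operatorname{int}I$, the functions $S(v-w)$ and $g(v)$ are defined on it, $g(I)\subset J$, and $v\ge c_0$ and $\mu\le-c_0$ on $\mathcal B$ for some $c_0>0$.

Small admissible rectangles always exist, and Section 4 gives a large one. Note that $0\in\operatorname{int}J$. We fix any admissible $\mathcal B$ and put
$$u=(w,\bar v),\qquad z=e^{x/(\tau\lambda_1)}w,\qquad T=3L/c_0.$$
On $\mathcal B$, $|u|$ is comparable to $|(\bar\rho,\bar v)|$, and $\tilde w=\theta z+O(|u|^2)$. Hence (4) and (5) imply
$$|\bar v(L,t)|\le C_L\|u(t)\|\tag{6}$$
for a constant $C_L$. We extend $S$ from $I-J$ to a $C^2$ function on $\mathbb R$ with $S'>0$.

**Definition 2.** An *entropy solution* is a $\mathcal B$-valued function that, on compact time intervals, has uniformly bounded variation in $x$ and is Lipschitz in $t$ with values in $L^1$. It satisfies (1) in distributions, and its traces satisfy the inlet condition and (4). At almost every jump it satisfies the Lax condition $v^+\le v^-$, where $+$ denotes the downstream side.

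**Definition 3.** The closed loop is *stable with rate $\eta$* if there are $\delta,M>0$ such that every entropy solution with $\|u(0)\|\le\delta$ satisfies, on its interval of existence,
$$\|u(t)\|\le Me^{-\eta t}\|u(0)\|.\tag{7}$$

The next lemma uses known ARZ entropies (Aw et al., 2002; Andreianov et al., 2016). We center them at a variable state, as in the relative entropy method (Dafermos, 1979). Put $a_k=\rho S'(k-w)$ and $\mu_k=v-1/a_k$. For $k\in I$, convexity gives $S(v-w)\ge S(k-w)+S'(k-w)(v-k)$, so
$$\mu_k\le\mu(k,w)\le-c_0\qquad(k\in I).\tag{8}$$

**Lemma 1.** *Every entropy solution has the following properties.*

*(a) If $f\in C^1$ or $f=|\cdot|$, then $\partial_t(\rho f(w))+\partial_x(\rho vf(w))=-\rho wf'(w)/\tau$.*

*(b) Let $\phi(x,t)$ be Lipschitz, and let $h\in C^2$ be convex with $h(0)=h'(0)=0$. Define*
$$P=\int_\phi^vh'(k-\phi)a_k\,dk,\qquad F=vP-h(v-\phi)=\int_\phi^vh'(k-\phi)a_k\mu_k\,dk.$$
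*Then*
$$P_t+F_x\le-\int_\phi^vh''(k-\phi)\,a_k\Big(\phi_t+\mu_k\phi_x+\frac w\tau\Big)dk.\tag{9}$$

*Proof.* We use the $BV$ chain rule (Ambrosio et al., 2000, Theorem 3.96). For a $C^1$ function of a bounded $BV$ map, the diffuse part of the derivative obeys the classical chain rule, and the jump part is given by the jump of the composition.

*Diffuse part.* Let $D=\partial_t+v\partial_x$. System (1) gives $Dw=-w/\tau$ and $\rho S'(v-w)D(v-w)=v_x$. The first relation and conservation of mass give (a).

For (b), write $P=\rho\mathcal E(v,w,\phi)$. Then
$$\mathcal E_v=h'(v-\phi)S'(v-w),\qquad \mathcal E_\phi=-\int_\phi^vh''(k-\phi)S'(k-w)\,dk,\qquad \mathcal E_w=-\mathcal E_v-\mathcal E_\phi.$$
Consequently
$$P_t+F_x=\rho D\mathcal E-h'(v-\phi)(v_x-\phi_x)=\rho\mathcal E_\phi\,(D\phi+w/\tau)+h'(v-\phi)\phi_x,$$
which is the right side of (9).

*Jump part.* By the Rankine–Hugoniot relations, a jump has a finite speed $\lambda$, the mass flux $j=\rho^\pm(v^\pm-\lambda)$ is the same on both sides, and $j[w]=0$. Thus jumps contribute nothing to (a).

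If $j=0$, then $v^\pm=\lambda$ and $[F-\lambda P]=0$. Otherwise $[w]=0$ and $j[S(v-w)]=[v]$, so $j>0$. The function
$$\Lambda(k)=j\big(S(k-w)-S(v^--w)\big)-(k-v^-)$$
is strictly convex on $I$ and vanishes at $v^\pm$. Integration by parts gives
$$[F-\lambda P]=\int_{v^-}^{v^+}h'(k-\phi)\Lambda'(k)\,dk=\int_{v^+}^{v^-}h''(k-\phi)\Lambda(k)\,dk.\tag{10}$$
This is nonpositive because $v^+\le v^-$. Finally, the case $f=|\cdot|$ follows by approximation. ∎

We next introduce
$$m(x,t)=\frac1{\tau\rho^\star}\int_0^x\bar\rho\,d\xi,\qquad \beta=\bar v-m,\qquad b(t)=\beta(L,t).$$
By (3), $\theta\beta$ agrees to first order with the usual backstepping variable. The function $m$ is Lipschitz and $\|m\|_\infty\le C\|u\|$. Conservation of mass gives $m_t=-\bar q/(\tau\rho^\star)$, so $m_t+vm_x=-\bar v/\tau$. Therefore, also across shocks,
$$\tau\big(\partial_t(\rho m^2)+\partial_x(\rho vm^2)\big)=-2\rho m\bar v=\rho\,(\beta^2-\bar v^2-m^2).\tag{11}$$
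The exact gains contribute $k_0\int_0^Lv\bar\rho\,dx$ to (4), and $k_0/\theta=1/(\tau q^\star)$. Hence
$$b(t)=\int_0^L(e_wz+e_v\bar v)\,dx+O\Big(\int_0^L(1+|e_w|)\,|u|^2dx\Big).\tag{12}$$

**Lemma 2.** *Consider an entropy solution that starts at time $t_0$, with (4) replaced by the weaker requirement (6). For each $T_1$ there is a constant $C$, depending only on the model, $\mathcal B$, $C_L$ and $T_1$, such that the following hold for $t\le t_0+T_1$.*

*(i) $\|u(t)\|^2+\int_{t_0}^t\big(|u(0,s)|^2+|u(L,s)|^2\big)ds\le C\|u(t_0)\|^2$.*

*(ii) If $v(\cdot,t_0)$ takes values in a closed interval $I_0\subset I$ containing $v^\star$, then $\operatorname{dist}(v(x,t),I_0)\le C\|u(t_0)\|$.*

*(iii) If $t\ge t_0+T$, then $\|u(t)\|_\infty\le C\|u(t_0)\|$.*

*Proof.* Take $\phi=v^\star$ and $h(y)=y^2$ in (9). By (8), both $P$ and $-F$ are comparable to $\bar v^2$. Using (6), we obtain
$$\frac d{dt}\int_0^LP\,dx+C^{-1}\bar v(0,t)^2\le C\|u\|^2.$$
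Lemma 1(a) and the inlet condition give
$$\frac d{dt}\int_0^L\rho w^2dx+C^{-1}w(L,t)^2\le C\bar v(0,t)^2.$$
Add a small multiple of the second inequality to the first. Gronwall's lemma and the boundary conditions then prove (i).

For (ii) and (iii), define the Lipschitz function
$$\Psi(x,t)=q^\star\int_{t_0}^t|w(0,s)|\,ds-\int_0^x\rho|w|\,d\xi.$$
Part (i) gives $|\Psi|\le C\|u(t_0)\|$. We have $\Psi_x\le0$, and Lemma 1(a) gives $\Psi_t\ge\rho v|w|$. Set $\psi=C_1\Psi+C_2\|u(t_0)\|$, with $C_1=1/(\tau\min_{\mathcal B}\rho v)$ and $C_2$ large. By (6) and (8),
$$|\bar v(L,t)|\le\psi(x,t)\le C\|u(t_0)\|,\qquad \psi_t+\mu_k\psi_x\ge|w|/\tau\quad(k\in I).$$

For $\ell\in I$ with $\ell\ge v^\star$, apply (9) with $\phi=\ell+\psi$ and $h(y)=(y_+)^3$. For $\ell\le v^\star$, use $\phi=\ell-\psi$ and $h(y)=((-y)_+)^3$. In both cases only values $k\in I$ contribute, and
$$P\ge0,\qquad P_t+F_x\le0,\qquad F\le-c_0P,\qquad F(L,t)=0.$$
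For any $\gamma>0$ it follows that $\frac d{dt}\int e^{\gamma x}P\le-\gamma c_0\int e^{\gamma x}P$. Thus
$$\int_0^LP(x,t)\,dx\le e^{\gamma(L-c_0(t-t_0))}\int_0^LP(x,t_0)\,dx.$$
Taking for $\ell$ the upper and lower endpoints of $I_0$ makes the right side zero, which proves (ii). Taking $\ell=v^\star$ and letting $\gamma\to\infty$ gives $|\bar v|\le\psi$ for $t>t_0+L/c_0$.

After that time, the inlet condition gives $|w(0,t)|\le\ell':=C\|u(t_0)\|$. Apply Lemma 1(a) with $f(w)=((|w|-\ell')_+)^2$. The inflow vanishes, the source is nonpositive, and $v\ge c_0$. The same argument with the weight $e^{-\gamma x}$ gives $|w|\le\ell'$ for $t>t_0+2L/c_0$. This proves (iii). ∎

**Lemma 3.** *Let the gains be regular, let $I_0\subset\operatorname{int}I$ be a compact interval containing $v^\star$, and let $T_1>0$. There is $\delta_2>0$, depending on the gains only through $C_L$, with the following property. Every $BV$ datum at a time $t_0\ge0$, with values in $I_0\times J$ and $\|u(t_0)\|\le\delta_2$, generates an entropy solution on $[t_0,t_0+T_1]$.*

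The proof is in Appendix A. Uniqueness is not claimed or needed, since our estimates apply to every entropy solution.

## 3. Accuracy Required of the Neural Operator

Let $\Phi(y)=\big((e^{2y}-1)/(2y)\big)^{1/2}$, with $\Phi(0)=1$. Define
$$A_w(\eta)=re^{\eta t_2}\Phi(\eta t_1),\qquad A_v(\eta)=\Phi\Big(\eta t_2+\big(\eta-\tfrac1{2\tau}\big)_+t_1\Big),$$
$$\Gamma(\eta)=L\big(\epsilon_wA_w(\eta)+\epsilon_vA_v(\eta)\big),\qquad \Gamma_0(\eta)=L\big(\epsilon_wA_w(\eta)+\epsilon_v\Phi(\eta t_2)\big).$$
Both $\Gamma$ and $\Gamma_0$ are continuous and nondecreasing. They coincide for $\eta\le1/(2\tau)$, and
$$\Gamma(0)=\Gamma_0(0)=L(r\epsilon_w+\epsilon_v).$$

### 3.1. Stability of the nonlinear closed loop

**Lemma 4.** *Let $\eta,\alpha_w,\alpha_v>0$ and $0<\varsigma<1$, and put $\mathcal D=\alpha_w\|z\|^2+\alpha_v\|\bar v\|^2$. There are $\delta_1,C>0$ and a functional $E$ such that, on any time interval where an entropy solution satisfies $\|u\|_\infty\le\delta_1$, we have $C^{-1}\|u\|^2\le E\le C\|u\|^2$ and*
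$$\dot E+2\eta E\le-(1-\varsigma)\mathcal D+(1+\varsigma)L(\alpha_wA_w^2+\alpha_vA_v^2)\,b^2.\tag{13}$$

*Proof.* Apply (9) with $\phi=v^\star+m$ and $h(y)=(\lambda_1+\lambda_2)y^2$. Since $\rho^\star S'(v^\star)=1/(\lambda_1+\lambda_2)$,
$$P=(1+O(\delta_1))\beta^2,\qquad F=-(\lambda_2+O(\delta_1))\beta^2.$$
Using $m_t+vm_x=-\bar v/\tau$ and $\bar\rho/\rho^\star=\rho\,(S(v^\star)-S(v-w))$, we find
$$a_k\Big(\phi_t+\mu_k\phi_x+\frac w\tau\Big)=\frac\rho\tau\Big(S'(k-w)(w-\bar v)-S(v^\star)+S(v-w)\Big).$$
For $k$ between $\phi$ and $v$, the mean value theorem shows that this is $O(\delta_1|u|)$. Hence $P_t+F_x\le C\delta_1|\beta||u|$.

Put $Z=\rho z^2/\rho^\star$ and $Y=\tau\rho m^2/\rho^\star$. Lemma 1(a) gives $Z_t+(vZ)_x=2\bar vZ/(\tau\lambda_1)$, and (11) gives the balance law for $Y$. At the inlet, $Y=0$ and $z=-(r+O(\delta_1))\beta$.

For smooth positive weights, define the Lyapunov candidate
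$$E=\int_0^L(p_1Z+p_2P+p_3Y)\,dx.$$
It is comparable to $\|z\|^2+\|\beta\|^2+\|m\|^2$, and hence to $\|u\|^2$. Integrating by parts and discarding the outflows of $Z$ and $Y$, we obtain
$$\begin{aligned}\dot E+2\eta E\le{}&\int_0^L\Big[(\lambda_1p_1'+2\eta p_1)z^2+(-\lambda_2p_2'+2\eta p_2+p_3)\beta^2-p_3\bar v^2\Big]dx\\&+\int_0^L\big(\tau\lambda_1p_3'+(2\eta\tau-1)p_3\big)m^2\,dx+C\delta_1\|u\|^2\\&+\big(\lambda_1r^2p_1(0)-\lambda_2p_2(0)+C\delta_1\big)\beta(0,t)^2+\big(\lambda_2p_2(L)+C\delta_1\big)b^2.\end{aligned}$$
For a small $d>0$, choose
$$p_3=\alpha_v\exp\big((2\eta-1/\tau)_+(L-x)/\lambda_1\big),$$
$$\lambda_1p_1'+2\eta p_1=-\alpha_w,\qquad p_1(L)=d,$$
$$\lambda_2p_2'=2\eta p_2+p_3,\qquad \lambda_2p_2(0)=\lambda_1r^2p_1(0)+d.$$
These weights are positive. The first integral is then at most $-\mathcal D$, and the second is nonpositive. Solving the two differential equations gives
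$$\lambda_2p_2(L)=\alpha_wr^2e^{2\eta t_2}\int_0^Le^{2\eta x/\lambda_1}dx+\int_0^Le^{2\eta(L-x)/\lambda_2}p_3\,dx+O(d),$$
which equals $L(\alpha_wA_w^2+\alpha_vA_v^2)+O(d)$. Choosing first $d$ and then $\delta_1$ small proves (13). ∎

**Theorem 1.** *Suppose that*
$$L(r\epsilon_w+\epsilon_v)<1,$$
*and let $\eta>0$ satisfy $\Gamma(\eta)<1$. For every admissible rectangle and all gain errors obeying (5), the nonlinear closed loop has the following properties.*

*(i) It is stable with rate $\eta$. The constants $\delta$ and $M$ depend only on the model, $\mathcal B$, $\eta$, $\epsilon_w$ and $\epsilon_v$. In particular, they do not depend on the total variation.*

*(ii) The solutions in (i) satisfy $\|u(t)\|_\infty\le CMe^{-\eta t}\|u(0)\|$ for $t\ge T$.*

*(iii) Let the gains be regular and let $I_0\subset\operatorname{int}I$ be a compact interval. After $\delta$ is reduced in terms of $I_0$, every $BV$ datum with values in $I_0\times J$ and $\|u(0)\|\le\delta$ generates an entropy solution for all $t\ge0$. No compatibility condition is needed.*

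*Proof.* By slightly increasing the error bounds, we may assume $\epsilon_w,\epsilon_v>0$. In Lemma 4 take $\alpha_w=\epsilon_w/A_w$ and $\alpha_v=\epsilon_v/A_v$. Then $L(\alpha_wA_w^2+\alpha_vA_v^2)=\Gamma$, where $\Gamma=\Gamma(\eta)$.

While $\|u\|_\infty\le\delta_1$, (12) and the Cauchy–Schwarz inequality give
$$|b|\le\sqrt L\,(\epsilon_w\|z\|+\epsilon_v\|\bar v\|)+C\delta_1\|u\|\le(\sqrt\Gamma+C\delta_1)\sqrt{\mathcal D}.$$
Since $\Gamma<1$, we can choose $\varsigma$ and $\delta_1$ so small that
$$\dot E+2\eta E\le\Big[-(1-\varsigma)+(1+\varsigma)\Gamma(\sqrt\Gamma+C\delta_1)^2\Big]\mathcal D\le0.$$
Combining this with Lemma 2(i), we obtain $M$ such that (7) holds on $[0,T]$, and also at every later time $t$ for which $\|u\|_\infty\le\delta_1$ on $[T,t]$.

Lemma 2(iii) gives
$$\|u(t)\|_\infty\le C_3\|u(t-T)\|\qquad(t\ge T).\tag{14}$$
Choose $\delta\le\delta_1/(C_3M)$. If (7) holds up to time $nT$, then (14) gives $\|u\|_\infty\le\delta_1$ on $[T,(n+1)T]$. Thus (7) holds up to time $(n+1)T$. Induction proves (i), and (14) then gives (ii).

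For (iii), enlarge $I_0$ so that $v^\star$ is an interior point, and apply Lemma 3 with $T_1=T$. For small $\delta$, parts (i) and (ii) show that its hypotheses hold again at every time $nT$. The solution therefore continues indefinitely. ∎

### 3.2. Optimality of the tolerance

The linearized closed loop is
$$\begin{gathered}w_t+\lambda_1w_x=-w/\tau,\qquad \bar v_t-\lambda_2\bar v_x=-w/\tau,\\ w(0,t)=-r\bar v(0,t),\qquad \bar v(L,t)=\int_0^L(\hat K^wz+\hat K^v\bar v)\,dx.\end{gathered}\tag{15}$$

**Lemma 5.** *Let the gains be regular and let $0<\delta_n\to0$. Suppose that $u^n$ are entropy solutions on $[0,T_1]$ with $u^n(0)/\delta_n\rightharpoonup u_0$ in $L^2$. Then $u^n(t)/\delta_n\rightharpoonup u(t)$ for every $t\in[0,T_1]$, where $u$ solves (15) with datum $u_0$.*

The proof is in Appendix B. The lemma has the following consequence. Suppose that the nonlinear loop is stable with rate $\eta$, and let $u$ solve (15) with a smooth datum $u_0$. By Lemma 3, the data $\delta_nu_0$ generate entropy solutions on any given bounded interval when $n$ is large. Lemma 5 and weak lower semicontinuity of the norm then give
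$$\|u(t)\|\le Me^{-\eta t}\|u_0\|\qquad(t\ge0).\tag{16}$$

For solutions of (15), define $m=k_0\int_0^x(w-\bar v)\,d\xi$, $\beta=\bar v-m$ and $b=\beta(L,\cdot)$. This invertible Volterra transformation turns the two equations and the inlet condition into
$$z_t+\lambda_1z_x=0,\qquad \beta_t=\lambda_2\beta_x,\qquad z(0,t)=-r\beta(0,t).$$
Moreover $m_t+\lambda_1m_x=-(\beta+m)/\tau$. With $\sigma=\lambda_2k_0$, integration along characteristics gives, for $t\ge t_1+t_2$,
$$\begin{gathered}z=-r\,b\Big(t-t_2-\frac x{\lambda_1}\Big),\qquad \beta=b\Big(t-\frac{L-x}{\lambda_2}\Big),\\ m=-\sigma\int_0^{x/\lambda_1+x/\lambda_2}e^{-\sigma y}\,b\Big(t-\frac{L-x}{\lambda_2}-y\Big)dy.\end{gathered}\tag{17}$$
Conversely, any smooth $b$ on $\mathbb R$ defines through (17) a smooth solution of the two equations and the inlet condition.

The next proof builds a perturbation aligned with a worst-case trajectory, a standard device in robust control (Hinrichsen and Pritchard, 1986; Shamma, 1994).

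**Theorem 2.** *Let $\eta\ge0$ and $\Gamma_0(\eta)>1$. Let $N^w,N^v\in L^\infty(0,L)$ be any nominal gains, for example (3). There are smooth time-periodic errors obeying (5) such that the nonlinear closed loop with gains $N^w+e_w$ and $N^v+e_v$ is not stable with rate $\eta$, in any admissible rectangle.*

*In particular, if $L(r\epsilon_w+\epsilon_v)>1$, then (7) can fail even with $\eta=0$. In this case the errors can be chosen so that $|e_w|\le\epsilon_w$ and $|e_v|\le\epsilon_v$ pointwise and (15) has an exponentially growing solution.*

*Proof.* Choose $\eta'<\eta$ with $\Gamma_0(\eta')>1$. Choose a smooth periodic function $\chi$ with mean zero and $|\chi|\le1$, whose root mean square $\chi_0$ satisfies $\chi_0\Gamma_0(\eta')>1$. A smoothed square wave has these properties.

Insert $b(t)=e^{-\eta't}\chi(nt)$ in (17). The functions $e^{\eta't}(z,\beta,m)$ are smooth and periodic in $t$. Integration by parts gives $e^{\eta't}\|m\|_\infty=O(1/n)$. The Riemann–Lebesgue lemma for periodic functions gives, uniformly in $t$ as $n\to\infty$,
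$$e^{\eta't}\int_0^L(N^wz+N^v\bar v)\,dx\to0,$$
$$e^{\eta't}\|z\|\to\chi_0\sqrt L\,A_w(\eta'),\qquad e^{\eta't}\|\bar v\|\to\chi_0\sqrt L\,\Phi(\eta't_2).$$
Define
$$\vartheta(t)=\frac{\bar v(L,t)-\int_0^L(N^wz+N^v\bar v)\,dx}{\sqrt L\,(\epsilon_w\|z\|+\epsilon_v\|\bar v\|)},\qquad e_w=\vartheta\epsilon_w\frac{\sqrt L\,z}{\|z\|},\qquad e_v=\vartheta\epsilon_v\frac{\sqrt L\,\bar v}{\|\bar v\|}.$$
Then
$$\limsup_{n\to\infty}\ \sup_t|\vartheta(t)|\le\frac1{\chi_0\Gamma_0(\eta')}<1.$$
For large $n$ these errors are smooth and periodic, and they obey (5). By construction, our trajectory solves (15) with the gains $N^w+e_w$ and $N^v+e_v$. Its norm is bounded below by a positive multiple of $e^{-\eta't}$, so (16) fails.

If $\eta=0$, then $\eta'<0$ and the trajectory grows exponentially. Take $\eta'$ close to $0$, $\chi_0$ close to $1$, and then $n$ large. The ratios $\sqrt L\|z\|_\infty/\|z\|$ and $\sqrt L\|\bar v\|_\infty/\|\bar v\|$ become arbitrarily close to $1$, while the bound on $|\vartheta|$ approaches $1/\Gamma_0(0)<1$. This gives the pointwise bounds. ∎

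Theorems 1 and 2 thus determine the tolerance, and the trade-off between accuracy and decay rate for $\eta\le1/(2\tau)$. The case of equality is not decided. For larger rates they give the sufficient condition $\Gamma(\eta)<1$ and the necessary condition $\Gamma_0(\eta)\le1$.

### 3.3. Time-invariant gains

A network that is evaluated once has a fixed error, and its stability can be decided exactly. Define
$$H_w(x,s)=-re^{-s(t_2+x/\lambda_1)},\qquad H_v(x,s)=e^{-s(L-x)/\lambda_2}\Big(1-\sigma\int_0^{x/\lambda_1+x/\lambda_2}e^{-(s+\sigma)y}dy\Big),$$
$$\Delta(s)=1-\int_0^L(e_wH_w+e_vH_v)\,dx.$$
Let $\eta^\star=-\sup\{\operatorname{Re}s:\Delta(s)=0\}$, with $\eta^\star=\infty$ if $\Delta$ has no zeros.

**Theorem 3.** *Let the errors be bounded and independent of time. In every admissible rectangle, the nonlinear closed loop is stable with every rate $0<\eta<\eta^\star$, and with no positive rate $\eta>\eta^\star$. It is therefore stable with some positive rate if and only if $\Delta$ has no zero in $\operatorname{Re}s\ge0$. In that case parts (ii) and (iii) of Theorem 1 also hold.*

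*Proof.* If $\Delta(s)=0$, then $b(t)=\operatorname{Re}e^{st}$ gives through (17) a smooth solution of (15). It violates (16) for every $\eta>-\operatorname{Re}s$. This proves the negative assertion.

Every solution of (15) satisfies $b=\int_0^L(e_wz+e_v\bar v)\,dx$. By (17), this is a renewal equation $b=G*b+f$ on $[0,\infty)$. Here $G\in L^1$ is supported in $[0,t_1+t_2]$ and has Laplace transform $1-\Delta$. The function $f$ is supported in the same interval, and $|f|\le C\|u_0\|$. Since $\Delta$ is entire and tends to $1$ at infinity in every right half-plane, each such half-plane contains finitely many zeros. Thus $\eta^\star>0$ exactly when there is no zero in $\operatorname{Re}s\ge0$.

Fix $0<\eta<\eta_1<\eta_2<\eta^\star$. The Paley–Wiener theorem states that an $L^1$ kernel has an $L^1$ resolvent if its Laplace transform omits the value $1$ on $\operatorname{Re}s\ge0$ (Gripenberg et al., 1990, Chapter 2, Theorem 4.1). Applied to $e^{\eta_2t}G$, it gives
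$$|b(t)|\le Ce^{-\eta_2t}\|u_0\|.\tag{18}$$

We claim that, for a sufficiently large $T_1>T$, all entropy solutions with sufficiently small $\|u(0)\|$ satisfy $\|u(T_1)\|\le e^{-\eta T_1}\|u(0)\|$. If this fails for a given $T_1$, there are solutions with
$$\delta_n=\|u^n(0)\|\to0,\qquad \|u^n(T_1)\|>e^{-\eta T_1}\delta_n.$$
By Lemma 2, $\delta_n>0$ and $\|u^n\|_\infty\to0$ on $[T,T_1]$. Lemma 4 with rate $\eta_1$ gives, for large $n$,
$$e^{2\eta_1T_1}\|u^n(T_1)\|^2\le C\delta_n^2+C\int_T^{T_1}e^{2\eta_1t}\,b^n(t)^2\,dt,$$
where $C$ does not depend on $T_1$.

Along a subsequence, $u^n(0)/\delta_n\rightharpoonup u_0$ with $\|u_0\|\le1$. By (12) and Lemma 5, $b^n/\delta_n$ converges boundedly almost everywhere to the boundary value $b$ of the linear solution. Dividing by $\delta_n^2$ and using (18), we obtain $e^{2(\eta_1-\eta)T_1}\le C'$, with $C'$ independent of $T_1$. This is false for large $T_1$, which proves the claim.

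Iterating the claim, and using Lemma 2(i) between multiples of $T_1$, proves (7). Parts (ii) and (iii) of Theorem 1 follow from (7) as before. ∎

**Corollary 1.** *Let $\epsilon_{\rm var}$ be the supremum of all $\epsilon$ such that every pair of errors with $|e_w|,|e_v|\le\epsilon$ gives stability with a positive rate. Define $\epsilon_{\rm fix}$ in the same way for time-invariant errors. Then*
$$\epsilon_{\rm var}=\epsilon^\star=\frac1{(1+r)L},\qquad \epsilon^\star\le\epsilon_{\rm fix}\le\min\Big\{\frac\pi2\epsilon^\star,\ \frac1{rL+\tau\lambda_1(1-\kappa)}\Big\}.$$

*Proof.* The equality and the lower bound follow from Theorems 1 and 2.

For the first upper bound, write $H=(H_w,H_v)$ at $s=i\omega$, and note that $H_v=e^{-i\omega(L-x)/\lambda_2}+O(1/\omega)$. Take the errors $\epsilon_1\operatorname{sgn}\operatorname{Re}H+\epsilon_2\operatorname{Im}H$, componentwise. As $\omega\to\infty$,
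$$1-\Delta(i\omega)=\epsilon_1\Big(\frac2\pi(1+r)L+o(1)\Big)+\epsilon_2\Big(\frac i2(1+r^2)L+o(1)\Big).$$
Thus $\Delta(i\omega)=0$ for real parameters with $\epsilon_1\to\pi\epsilon^\star/2$ and $\epsilon_2\to0$.

For the second, the constant errors $e_w=-\epsilon$ and $e_v=\epsilon$ give $\Delta(0)=1-\epsilon\,(rL+\tau\lambda_1(1-\kappa))$. Theorem 3 now gives both bounds. ∎

## 4. Numerical Example

We evaluate the formulas for the benchmark of Zhang, Zhong and Yu (2024). No new simulation is performed. The parameters are $L=500$ m, $\tau=60$ s, $V(\rho)=40(1-\rho/160)$ m/s and $\rho^\star=120$ veh/km. Thus $\lambda_1=10$ m/s, $\lambda_2=20$ m/s and $r=2$.

**Admissible states.** The rectangle with $I=[8,16]$ m/s and $J=[-5.25,5.5]$ m/s is admissible, with $c_0=2.75$ m/s. Its speeds range from about 29 to 58 km/h, and its densities from 75 to 150 veh/km.

**Tolerance.** In their notation, the earlier proof requires $\epsilon<\nu m_1/(2a(1+L))$, with $a>r^2$ and $m_1\le e^{-\nu L/\lambda_1}/\lambda_1$. For every $\nu$, this forces $\epsilon<1/(2er^2L(1+L))$. Table 2 compares the values in SI units.

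**Table 2.** Gain errors for the benchmark.

| Quantity | Value (m$^{-1}$) |
|---|---|
| Error allowed by the earlier proof | less than $1.9\times10^{-7}$ |
| Maximum error reported for their trained NO | $1.452\times10^{-4}$ |
| Largest magnitude $k_0$ of the exact gains | $5.56\times10^{-4}$ |
| Tolerance $\epsilon^\star$ | $6.67\times10^{-4}$ |
| Size of a destabilizing constant error | $7.47\times10^{-4}$ |

The tolerance is more than 3000 times the earlier bound. Even for constant errors it cannot be raised by more than about 12%.

**Decay rate.** Reading the reported NO error as an error against (3), we have $\Gamma(0.029)\approx0.95$ and $\Gamma_0(0.033)\approx1.05$. At this accuracy Theorem 1 guarantees the rate $0.029\ \mathrm s^{-1}$. By Theorem 2, the rate $0.033\ \mathrm s^{-1}$ cannot be guaranteed against time-varying errors.

## 5. Conclusion

Backstepping with approximate gains stabilizes the nonlinear congested ARZ model locally in $L^2$, shocks included, when $L(r\epsilon_w+\epsilon_v)<1$. This condition does not involve the relaxation time. For time-varying errors its threshold cannot be raised by any choice of bounded nominal gains. For bounded fixed errors, one scalar characteristic function decides nonlinear stability.

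We have not computed the size of the region of attraction or the exact worst-case rate above $1/(2\tau)$. It would also be useful to know whether an identity like (11) holds for multi-class traffic or road networks.

## Appendix A. Proof of Lemma 3

We use front tracking with operator splitting, as Goatin and Laurent-Brouty (2019) did for the Cauchy problem. Choose a compact interval $I_1$ with $I_0\subset\operatorname{int}I_1$ and $I_1\subset\operatorname{int}I$. We first project the outlet speed given by (4) onto $I_1$. We solve this modified problem, for any $BV$ datum in $I_1\times J$, over a time interval of length
$$T_0=\frac{\tau\operatorname{dist}(I_1,\partial I)}{2\max_{w\in J}|w|}.$$
Constants in this construction may depend on the datum and the gains, but $T_0$ does not.

**Construction.** Take $n$ large, and approximate the datum by step functions in $I_1\times J$ without increasing its variation. A jump from $(v_l,w_l)$ to $(v_r,w_r)$ is resolved into 1-fronts leading to $(v_r,w_l)$, followed by a contact of speed $v_r\ge c_0$. An upward jump of $v$ is split into fronts of size at most $1/n$.

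Each 1-front moves at its Rankine–Hugoniot speed. This speed is a chord slope of the strictly concave function $\rho\mapsto Q(\rho)+\rho w$, whose derivative is $\mu$. It is therefore at most $-c_0$, and it increases with each of the two adjacent values of $v$.

At each time $s_i=t_0+i/n$ we do the following.

1. If $i\ge1$, subtract $w/(n\tau)$ from both $v$ and $w$. This leaves $\rho$ unchanged.
2. Evaluate the projected feedback, and emit 1-fronts at $x=L$ to impose it until $s_{i+1}$.
3. Emit a contact at $x=0$ to impose $w=g(v)$, and resolve all interior jumps.

Between these times, colliding fronts are replaced by at most one 1-front and one contact. A 1-front that reaches $x=0$ is absorbed and emits a contact that restores $w=g(v)$. A contact that reaches $x=L$ is absorbed.

If adjacent 1-fronts with values $v_{l-1},v_l,v_{l+1}$ approach each other, then $v_{l+1}<v_{l-1}$. Hence upward jumps never exceed $1/n$. Between the times $s_i$, the number of 1-fronts does not increase, contacts are created only by absorbed 1-fronts, and each contact crosses each 1-front at most once. The number of interactions is therefore finite. The choice of $T_0$ keeps $v$ in $I$, and $w$ stays in $J$ because $0\in J$ and $g(I)\subset J$.

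**Compactness.** The functional
$$\Upsilon=(1+\operatorname{Lip}g)\,TV(v)+TV(w)$$
does not increase between the times $s_i$. Over one step the state changes in $L^1$ by at most $C(1+\Upsilon(s_{i-1}+))/n$. Since the gains are regular, the same bound holds for the change of the outlet speed. The source step adds at most $TV(w)/(n\tau)$ to $TV(v)$ and creates boundary mismatches of size $O(1/n)$. Thus
$$1+\Upsilon(s_i+)\le(1+C/n)\big(1+\Upsilon(s_{i-1}+)\big).$$
The variation is uniformly bounded, and $\|u^n(t)-u^n(s)\|_{L^1}\le C(|t-s|+1/n)$. By Helly's theorem, a subsequence converges in $L^1$ at every time to a function with the regularity of Definition 2.

**Equations and entropy condition.** All fronts satisfy the Rankine–Hugoniot relations, and the source steps form Riemann sums for $-\rho w/\tau$. Hence the limit solves (1).

Take $h(y)=y^2$ and $\phi=v^\star$. By (10), an upward front produces entropy at a rate $O(|[v]|^3)$, so the total such production is $O(n^{-2})$. Each source step changes $P$ by $O(1/n)$. The limit therefore satisfies $P_t+F_x\le C$, so the jump part of this measure is nonpositive. Expression (10) is strictly positive at an upward jump, and the Lax condition follows.

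**Boundary conditions.** Every approximation has inlet flux $q^\star$. Passing to the limit in the mass balance, with test functions that need not vanish at $x=0$, gives the inlet condition.

For the outlet, fix $0<y<L$ and let
$$\Theta(t)=\sum|[v]|\,(x_l(t)-L+y)_+,$$
where the sum runs over the 1-fronts and $x_l(t)$ are their positions. Then $0\le\Theta\le Cy$. This quantity does not increase at collisions, and it increases by at most $Cy/n$ at each $s_i$ with $i\ge1$. At other times $\dot\Theta\le-c_0\,TV(v^n;(L-y,L))$. Hence
$$\int_{t_0}^{t_0+T_0}|v^n(L-y,t)-v^n(L,t)|\,dt\le Cy.$$
The values $v^n(L,t)$ converge to the projected feedback of the limit. Letting $n\to\infty$ and then $y\to0$ identifies the outlet trace.

**Removal of the projection.** The projection preserves (6), so Lemma 2 applies with horizon $T_1+T_0$. For small $\delta_2$, part (i) shows that the projection is inactive, and part (ii) keeps $v$ in $I_1$. We can thus repeat the construction until time $t_0+T_1$. ∎

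## Appendix B. Proof of Lemma 5

Write (1) as balance laws for
$$\frac{\rho w}{\rho^\star}\qquad\text{and}\qquad \frac{\rho w}{\rho^\star}+V'(\rho^\star)\bar\rho.$$
Up to remainders $O(|u|^2)$, these densities are $w$ and $\bar v$. To the same accuracy, their fluxes (after subtracting a constant) are $\lambda_1w$ and $-\lambda_2\bar v$, and both sources are $-w/\tau$. Because the gains are bounded, the inlet and outlet conditions of (15) hold up to $O(|u(0,t)|^2)$ and $O(\|u(t)\|^2)$, respectively.

By Lemma 2(i), $u^n/\delta_n$ is bounded in $L^\infty(0,T_1;L^2)$, and its boundary traces are bounded in $L^2(0,T_1)$. After division by $\delta_n$, the interior remainders are $O(\delta_n)$ in $L^\infty(0,T_1;L^1)$ and the boundary remainders are $O(\delta_n)$ in $L^1(0,T_1)$.

For $\varphi\in C_c^\infty(0,L)$, the balance laws show that the functions $t\mapsto\int\varphi\,u^n/\delta_n\,dx$ are uniformly Lipschitz up to an error $O(\delta_n)$. A subsequence therefore converges weakly in $L^2$ at every time, and its traces converge weakly as well. Passing to the limit with test functions that need not vanish on the boundary gives a weak solution of (15) with datum $u_0$.

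Each component of such a solution is given by integration along its characteristics. Gronwall's lemma then shows that the solution is unique, so the whole sequence converges. ∎
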